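\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathbb D}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J}
\newcommand{\Rna}{R^{\mathrm{na}}}
\newcommand{\Rzd}{R^{\mathrm{op}}_{\mathrm{ZD}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Zero-Delay Rate Distortion to Within $o(1)$ Bits per Vector for High-Dimensional Gaussian AR(1) Sources at Distortions Below the Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the operational zero-delay rate distortion function of a $p$-dimensional Gaussian first-order autoregressive source, under variable-length coding and average mean squared error, up to an error per \emph{vector} that vanishes as $p\to\infty$. The source may be unstable and its components may be coupled. We assume that the error covariance of the optimal test channel lies below the covariance of the driving noise, by at least a fixed fraction of the prediction error covariance. The rate then equals the nonanticipative rate distortion function, plus an explicit spectral integral, minus Euler's constant. The gap between the two functions grows like $\frac12\log p$, and its constant term depends on the memory of the source. The converse applies to all zero-delay codes, including those with shared randomness. It is matched by deterministic codes that shape each quantization error for the benefit of the next codebook. We evaluate the formula in closed form for independent components.
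\end{abstract}

\section{Introduction}

A zero-delay source code reproduces each sample before the next one arrives, as is required when the reproduction feeds a controller. The least rate of such codes, $\Rzd(D)$, is bounded below by the nonanticipative rate distortion function (NRDF) $\Rna(D)$ \cite{GP}. For Gaussian autoregressive (AR) sources the NRDF is the value of a convex program \cite{TKPM,STT}. The operational problem is much harder. Causal coding reduces to ordinary quantization for memoryless sources \cite{NG} and at high resolution \cite{LZ}, but for Gaussian sources with memory at finite resolution only bounds have been available.

Stavrou, {\O}stergaard, Charalambous and Derpich \cite{SOCD} placed dithered quantizers in a Kalman filter loop and bounded the gap $\Rzd(D)-\Rna(D)$ by about $0.254p+1$ bits in dimension $p$; see also \cite{TJOSS,SOC}. Using good lattices, they concluded that the gap \emph{per dimension} vanishes as $p\to\infty$. Upper bounds that are logarithmic in the dimension or in the rate appear in \cite{KH,ACK}. None of these works has a converse above the NRDF, so they leave the gap per vector undetermined.

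In this paper we compute that gap up to $o(1)$. Let $W$ be the covariance of the driving noise, and let $P$ and $\Pi$ be the filtering and prediction error covariances of the optimal test channel. If $W-P\succeq\kappa\Pi$ for a fixed $\kappa>0$, then, in nats and as $p\to\infty$,
\begin{equation}\label{eq:intro}
\Rzd(D)=\Rna(D)+\frac1{4\pi}\int_{-\pi}^{\pi}(1+\cos\omega)\log\Big(2\pi\int\frac{1-r}{|1-re^{i\omega}|^2}\,\sigma(dr)\Big)d\omega-\gamma+o(1).
\end{equation}
Here $\gamma=0.577\ldots$ is Euler's constant, and $\sigma$ is a finite measure read off from the steady-state Kalman filter. For independent identically distributed components, the assumption says that the distortion per component is smaller than the noise variance.

The formula reflects two effects. A good quantization cell confines the information density to a window of bounded width, whereas under the Gaussian test channel it fluctuates on the scale $\sqrt p$. This costs about $\frac12\log p$. The confinement also makes the error non-Gaussian, and part of this survives the source dynamics, so the next innovation is cheaper to describe. The integral in \eqref{eq:intro} is the value of the best balance between the two.

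\paragraph*{Notation} Logarithms are natural. We write $\|\cdot\|$ for the Euclidean and operator norms, $\varphi_Q$ for the $N(0,Q)$ density, and $\varphi=\varphi_I$. A \emph{standard} vector has law $N(0,I)$. Entropy, differential entropy and relative entropy are $\mathbb H$, $h$ and $\KL(\cdot\|\cdot)$. For a $\sigma$-field $\mathcal A$ we abbreviate $\KL(X|\mathcal A)\triangleq\E\,\KL(\mathbf P_{X|\mathcal A}\|N(0,I))$.

\section{Problem Statement}

The source is
\begin{equation}\label{eq:source}
x_{t+1}=Ax_t+Bw_t\in\mathbb R^p,\qquad t=0,1,\ldots,
\end{equation}
where $x_0$ is centered Gaussian, the $w_t$ are standard, all of these are independent, and $W\triangleq BB\T\succ0$. The matrix $A$ need not be stable or normal.

At time $t$ the encoder knows $x^t=(x_0,\ldots,x_t)$ and sends a binary word $z_t$ from a prefix-free set, which may depend on $z^{t-1}$. The decoder forms $y_t$ from $z^t$. Both may randomize. They may also share randomness independent of the source, such as a dither, on which the prefix-free set may depend. Let $\ell_t$ be the length of $z_t$ times $\log2$. Then
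\begin{equation}
\Rzd(D)\triangleq\inf\ \limsup_{n\to\infty}\frac1{n+1}\sum_{t=0}^n\E\ell_t
\quad\text{s.t.}\quad\limsup_{n\to\infty}\frac1{n+1}\sum_{t=0}^n\E\|x_t-y_t\|^2\le D.
\end{equation}

\section{Preliminaries}

The NRDF is the least mutual information rate over causal reproduction kernels with distortion at most $D$. By \cite{TKPM,STT},
\begin{equation}\label{eq:nrdf}
\Rna(D)=\min\Big\{\tfrac12\log\frac{\det(APA\T+W)}{\det P}:\ 0\prec P\preceq APA\T+W,\ \tr P\le D\Big\}.
\end{equation}
From now on $P$ is the positive definite solution of
\begin{equation}\label{eq:P}
P+PA\T W^{-1}AP=\theta I,
\end{equation}
with $\theta>0$ chosen so that $\tr P=D$, and $\Pi\triangleq APA\T+W$. The matrix $P$ commutes with $A\T W^{-1}A$, and their eigenvalues $\delta_i$ and $m_i$ satisfy $\delta_i+m_i\delta_i^2=\theta$. We rotate coordinates so that $P=\diag(\delta_i)$.

Equation \eqref{eq:P} is the stationarity condition for the convex objective of \eqref{eq:nrdf} plus $\tr P/(2\theta)$. Hence, if $P\preceq\Pi$, then $P$ attains \eqref{eq:nrdf} and
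\begin{equation}\label{eq:tangent}
\Rna(D')\ge\Rna(D)-(D'-D)/(2\theta)\qquad\text{for all }D'>0.
\end{equation}
For a fixed $\kappa\in(0,1)$ we use two conditions, of which the second implies the first:
\[
\text{(C1)}\quad W\succeq\kappa\Pi\ \text{ and }\ \Pi-P\succeq\kappa\Pi;\qquad\qquad\text{(C2)}\quad W-P\succeq\kappa\Pi.
\]
For example, if $B=I$ and $\theta<1$, then (C2) holds with $\kappa=(1-\theta)/(1+\|A\|^2)$.

\section{The Feedback Realization in Normalized Coordinates}

Assume (C1) and put
\[
S=P^{1/2}\Pi^{-1}P^{1/2},\qquad H=I-S,\qquad F=S^{1/2}P^{-1/2}AP^{1/2}.
\]
The matrix inversion lemma and \eqref{eq:P} give $F\T F=\diag(r_i)$ with $r_i\triangleq1-\delta_i/\theta$. Condition (C1) reads $r_i\le1-\kappa$ and $H\succeq\kappa I$, and (C2) reads $H-FF\T\succeq\kappa I$.

For any code and $t\ge1$, define the normalized innovation $u_t$, error $e_t$ and reproduction $v_t$ by
\begin{equation}\label{eq:uev}
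u_t=S^{1/2}P^{-1/2}(x_t-Ay_{t-1}),\qquad e_t=P^{-1/2}(x_t-y_t),\qquad u_t=S^{1/2}e_t+H^{1/2}v_t,
\end{equation}
and define $e_0$ likewise. Given $y_{t-1}$, choosing $y_t$ is the same as choosing $v_t$. The dynamics become
\begin{equation}\label{eq:dyn}
u_{t+1}=Fe_t+N(0,I-FF\T),
\end{equation}
where, here and below, $+N(0,\cdot)$ denotes independent Gaussian noise.

The optimal test channel is $\mathbb Q(dv|u)=N(H^{1/2}u,S)$. Let $\mathbb Q$ also denote the law of the loop formed by this channel and \eqref{eq:dyn}, started from a standard $e_0$. Under $\mathbb Q$ the vectors $e_t,v_1,\ldots,v_t$ are independent and standard. The information density is
\begin{equation}\label{eq:info}
\imath(u,v)\triangleq\log\frac{\mathbb Q(dv|u)}{\varphi(v)\,dv}=\Rna(D)+\tfrac12\big(\|u\|^2-\|e\|^2\big)=c(v)+\xi(e,v),
\end{equation}
where
\[
c(v)=\Rna(D)+\tfrac12(v\T Hv-\tr H),\qquad\xi(e,v)=e\T(SH)^{1/2}v-\tfrac12(e\T He-\tr H).
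\]
Since $\|x_t-y_t\|^2=\theta(\|e_t\|^2-\|Fe_t\|^2)$, equation \eqref{eq:dyn} gives, for every code of finite distortion,
\begin{equation}\label{eq:tele}
\sum_{t=1}^n\E\,\imath(u_t,v_t)=n\Rna(D)+\frac1{2\theta}\sum_{t=1}^n\big(D-\E\|x_t-y_t\|^2\big)+\tfrac12\E\big(\|Fe_0\|^2-\|Fe_n\|^2\big).
\end{equation}
Thus the gap is governed by the time average of $\ell_t-\imath(u_t,v_t)$.

\begin{definition}[Memory spectrum]
With $\delta_{\{r\}}$ the unit mass at $r$, let
\[
\sigma\triangleq\sum_i(SH)_{ii}\,\delta_{\{r_i\}}+\frac12\sum_{i,j}H_{ij}^2\,\delta_{\{r_ir_j\}}.
\]
With $\mu(d\omega)=(1+\cos\omega)\,d\omega/(2\pi)$ on $[-\pi,\pi]$, let
\[
\J(\sigma)\triangleq\frac12\int\log\Big(2\pi\int\frac{1-r}{|1-re^{i\omega}|^2}\,\sigma(dr)\Big)\mu(d\omega).
\]
\end{definition}

The mass of $\sigma$ is $V\triangleq\operatorname{Var}_{\mathbb Q}\xi=\frac12\tr(I-S^2)\in[\kappa p/2,\,p/2]$. The measure sorts this variance by the fraction $r$ that can be recovered from the next innovation. Under (C1), $\J(\sigma)=\frac12\log V+\J(\sigma/V)=\frac12\log p+O(1)$.

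\section{Matching Bounds on the Zero-Delay Gaussian RDF}

In this section $o(1)$ denotes a quantity bounded by a function of $p$ and $\kappa$ alone that tends to zero as $p\to\infty$.

\begin{theorem}[Lower bound]\label{th:lower}
Under (C1), $\Rzd(D)\ge\Rna(D)+\J(\sigma)-\gamma-o(1)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{theorem}[Upper bound]\label{th:upper}
Under (C2), $\Rzd(D)\le\Rna(D)+\J(\sigma)-\gamma+o(1)$, and deterministic codes suffice.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{corollary}[The zero-delay RDF]\label{cor}
Under (C2), formula \eqref{eq:intro} holds. Moreover, with $\bar r=V^{-1}\int r\,\sigma(dr)$,
\begin{equation}\label{eq:gain}
\J(\sigma)\le\tfrac12\log(2\pi V)+\tfrac12\big(\bar r+\log(1-\bar r)\big)\le\tfrac12\log(\pi p)-\bar r^2/4.
\end{equation}
\end{corollary}
\begin{proof}
Combine the theorems. For \eqref{eq:gain}, apply Lemma~\ref{lem:limit} to $\sigma/V$ and take $C=I$ in \eqref{eq:G}, using $\tr Q_\perp=\tr Q-(1-\bar r)$ and $\det(I+M_\perp)=(1-\bar r)/\det Q$.
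\end{proof}

\begin{remark}[Relations to earlier work]\ \\
(1) The lattice bound of \cite{SOCD} on the gap is $\frac p2\log(2\pi eG_p)+\log2$, where $G_p$ is the normalized second moment. By the sphere bound it is at least $\frac12\log(\pi p)-1+\log2-o(1)$. Under (C2), Corollary~\ref{cor} is therefore strictly smaller for large $p$, whichever lattice is used.\\
(2) A redundancy of $\frac12\log p$ is known for block coding of memoryless sources \cite{ZYW} and for channel simulation \cite{SW,FSW}. As $S\to0$ and $r_i\to0$, our gap tends to $\frac12\log(\pi p)-\gamma$, the value of Zador's random-coding bound \cite{Zador}.\\
(3) The codes are built on the Poisson functional representation of Li and El Gamal \cite{LEG}, which was applied to sequential coding in \cite{ACK}.\\
(4) Lemma~\ref{lem:max} is a one-sided asymptotic form of \v Sid\'ak's inequality \cite{Sidak}. Barycenters were used to remove symmetry from such inequalities in \cite{SzW}, and sharp results for equal thresholds are in \cite{Mulgund}. Our use of it is suggested by the fact that independent perturbations drive the leaders of a particle system to Poisson statistics \cite{Liggett,RA}.
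\end{remark}

\begin{example}
Let $A=aI$, $B=I$ and $D=pd$, with $a\in\mathbb R$ and $0<d<1$ fixed, so that (C2) holds. Put $s=d/(1+a^2d)$, $r=a^2s$ and
\[
n_\pm=\Big[s(1-s)(1-r)(1\pm r^2)^2+\tfrac12(1-s)^2(1-r^2)(1\pm r)^2\Big]^{1/2}.
\]
The measure $\sigma$ has atoms at $r$ and $r^2$. Spectral factorization and \eqref{eq:jensen} below give
\[
\Rzd(pd)=\frac p2\log\Big(a^2+\frac1d\Big)+\frac12\log\frac{\pi p\,(n_++n_-)^2}2+\frac12\Big(r+r^2-\frac{n_+-n_-}{n_++n_-}\Big)-\gamma+o(1).
\]
For the unstable source $a=2$ at $d=\frac12$, this is $\frac p2\log_26+\frac12\log_2p-0.172\ldots+o(1)$ bits. Moving all the mass of $\sigma$ to $r=0$ would give the constant $-0.027\ldots$, so memory accounts for about $0.145$ bit.
\end{example}

\section{Conclusions and Future Directions}

Under (C2), the zero-delay rate of a high-dimensional Gaussian AR(1) source is determined to a vanishing fraction of a bit per vector by its steady-state Kalman filter. The result is asymptotic: it gives no convergence rate, and the codebooks have exponential size. When only (C1) holds we have proved the lower bound alone. Sources with inactive components, and higher-order AR sources, whose augmented noise covariance is singular, are not covered.

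\appendices

\section{Auxiliary Results}\label{app:aux}

Both theorems reduce to the following finite-dimensional problem.

\begin{lemma}\label{lem:limit}
Let $\rho=\diag(\rho_1,\ldots,\rho_k)$ with $0\le\rho_j<1$, let $Q=I-\rho$, and let $\nu\in\mathbb R^k$ be a unit vector. For a random $\zeta\in\mathbb R^k$ with finite second moments, let $\zeta'=\rho^{1/2}\zeta+N(0,Q)$, let $\zeta_\perp$ be the projection of $\zeta$ on $\nu^\perp$, and set
\[
\mathcal G(\zeta)=-h(\zeta_\perp\mid\nu\T\zeta,\zeta')-\E\log\varphi_Q(\zeta-\rho^{1/2}\zeta').
\]
Then $\min\mathcal G=\J(\sum_j\nu_j^2\delta_{\{\rho_j\}})$. The minimum is attained with $\nu\T\zeta=0$ and $\zeta_\perp\sim N(0,C_*)$, where $0\prec C_*\preceq I$.
\end{lemma}
\begin{proof}
Let $M=\rho Q^{-1}$, and let the subscript $\perp$ on a matrix denote its compression to $\nu^\perp$. Let $C$ be the residual covariance of $\zeta_\perp$ after linear regression on $\nu\T\zeta$. We may assume $C\succ0$, since otherwise $\mathcal G=\infty$. Regressing also on $\zeta'$ leaves the covariance $(C^{-1}+M_\perp)^{-1}$. The second term of $\mathcal G$ equals $\frac12[\log\det(2\pi Q)+\tr\rho+\E\zeta\T Q\zeta]$, and $\E\zeta\T Q\zeta\ge\tr(Q_\perp C)$. The Gaussian maximum entropy bound gives
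\begin{equation}\label{eq:G}
2\mathcal G\ge\log2\pi+\log\det Q+\tr\rho+\big[\tr(Q_\perp C)+\log\det(C^{-1}+M_\perp)-(k-1)\big],
\end{equation}
with equality for $\nu\T\zeta=0$ and $\zeta_\perp\sim N(0,C)$.

The bracket is coercive on $C\succ0$, and a minimizer satisfies $C_*+C_*M_\perp C_*=Q_\perp^{-1}$. Hence $Q_\perp^{1/2}C_*Q_\perp^{1/2}$ and $Q_\perp^{-1/2}M_\perp Q_\perp^{-1/2}$ commute, with paired eigenvalues $1-x$ and $x/(1-x)^2$ for numbers $x\in[0,1)$. Put $s=|1-e^{i\omega}|^2$. We have
\begin{equation}\label{eq:jensen}
(1-x)^2+sx=|1-xe^{i\omega}|^2,\qquad\int\log|1-xe^{i\omega}|^2\,\mu(d\omega)=-x.
\end{equation}
The minimum of the bracket is therefore
\[
\log\det Q_\perp-\sum_x\big(x+2\log(1-x)\big)=\int\log\det(Q+sM)_\perp\,d\mu.
\]
Now $\det(Q+sM)_\perp=\det(Q+sM)\,\nu\T(Q+sM)^{-1}\nu$ and $Q+sM=\diag\big(|1-\rho_je^{i\omega}|^2/(1-\rho_j)\big)$. By \eqref{eq:jensen}, $\int\log\det(Q+sM)\,d\mu=-\tr\rho-\log\det Q$. This gives the stated value.

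If $w\in\nu^\perp$ is a unit eigenvector of $C_*$ with eigenvalue $\lambda$, then
$\lambda+\lambda^2w\T Mw=w\T Q_\perp^{-1}w\le w\T Q^{-1}w=1+w\T Mw$. So $\lambda\le1$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $X_i$ be countably many jointly Gaussian $N(0,1)$ variables, and let $t_i\ge t_0$. As $t_0\to\infty$, uniformly in everything else,
\[
\mathbf P(X_i\le t_i\ \text{for all }i)\ge\exp\Big(-(1+o(1))\sum_i\varphi(t_i)/t_i\Big).
\]
\end{lemma}
\begin{proof}
By approximation we may assume a finite family with covariance $\Sigma\succ0$. Let $\mathcal C$ be the event, $m_i=\E[X_i|\mathcal C]$ and $a_i=\partial_{t_i}\log\mathbf P(\mathcal C)$. Gaussian integration by parts gives $m=-\Sigma a$, so $\sum_ia_im_i\le0$.

Given $\mathcal C$, the density of $X_i$ on $(-\infty,t_i]$ is $\varphi$ times a log-concave function (Pr\'ekopa's theorem), and it equals $a_i$ at $t_i$. Let $\Phi$ be the normal distribution function and choose $b$ with $\varphi(b)/\Phi(b)=a_i$. The law $N(t_i-b,1)$ conditioned on $(-\infty,t_i]$ has the same density at $t_i$ and has mean $t_i-b-a_i$. The ratio of the first density to the second is log-concave and equals $1$ at $t_i$. So it is at least $1$ exactly on an interval ending at $t_i$, and hence $m_i\ge t_i-b-a_i$.

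Suppose $t_im_i<1$. Then $b+a_i\ge t_0-1$. Since $b+\varphi(b)/\Phi(b)$ is increasing, $b\to\infty$, and
\[
a_i=(1+o(1))\varphi(b+a_i)\le(1+o(1))\varphi(t_i-m_i)\le(1+o(1))\varphi(t_i)e^{t_im_i}.
\]
As $(1-x)e^x\le1$, we get $a_i(1-t_im_i)\le(1+o(1))\varphi(t_i)$. This is trivial if $t_im_i\ge1$. Dividing by $t_i$ and summing,
\[
\sum_ia_i/t_i\le(1+o(1))\sum_i\varphi(t_i)/t_i.
\]
Apply this to the thresholds $(t_i^2+2s)^{1/2}$. The left side is then the $s$-derivative of $\log\mathbf P(\mathcal C)$, and the right side is at most $e^{-s}$ times its value at $s=0$. Integrate over $s\ge0$.
\end{proof}

\begin{lemma}\label{lem:quad}
Let $Y=X\T KX+b\T X$, with $X$ standard of dimension $O(p)$ and $K$ symmetric.
(a) $|\E e^{iY}|\le\det(I+4K^2)^{-1/4}$.
(b) If $\|K\|=O(p^{-1/2})$ and $\|b\|=O(1)$, then $\E e^{i(Y-\E Y)}=e^{-\operatorname{Var}(Y)/2}+o(1)$.
\end{lemma}
\begin{proof}
In an eigenbasis of $K$, $\E e^{iY}=\prod_j(1-2ik_j)^{-1/2}\exp\big(-b_j^2/(2-4ik_j)\big)$. Take moduli for (a), and expand the logarithm for (b).
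\end{proof}

\paragraph*{Conventions for both proofs} It suffices to treat a sequence of sources with $p\to\infty$, passing to subsequences freely, and to prove each bound with error $O(\eps)+o(1)$ for fixed $\eps\in(0,\kappa/4)$. Constants in $O(\eps)$ depend only on $\kappa$. Other constants may depend on all parameters fixed before $p\to\infty$.

\paragraph*{Statistics} Consider boundedly many jointly Gaussian vectors in $\mathbb R^p$, linear in a standard vector $X$. A \emph{statistic} is a variable $p^{-1/2}(X\T KX-\tr K)$ with $\|K\|=O(1)$. Its conditional mean given some of the vectors is again a statistic, obtained by substituting conditional means and recentering. Its conditional variance is a constant plus $p^{-1}$ times a bounded quadratic form, so it is within $o(1)$ of its mean in probability. Lemma~\ref{lem:quad}(b) thus gives the \emph{conditional CLT}: given those vectors, finitely many statistics minus their conditional means are asymptotically Gaussian with a nonrandom covariance.

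This remains true if the conditioning vectors have a non-Gaussian law that is \emph{typical}. By this we mean that every bounded quadratic form in them is within $o(p)$ of its Gaussian mean in probability.

\paragraph*{Classes} Let $r_i^+$ be the multiple of $\eps$ in $[r_i+\eps,r_i+2\eps)$. In $\xi(e,v)$, give the term $e_i((SH)^{1/2}v)_i$ the label $r_i^+$, and the term $-\frac12H_{ij}(e_ie_j-\mathbf 1_{i=j})$ the label $r_i^+r_j^+$. There are boundedly many labels $\rho_j^+$. Let $\xi_j$ be the sum of the terms labeled $\rho_j^+$, and let $V_j$ be its variance under $\mathbb Q$. Along a subsequence, $(V_j/V)^{1/2}\to\nu_j$. Discard the classes with $\nu_j=0$ and put
\[
\zeta(e,v)=\big(\xi_j/\sqrt{V_j}\big)_j.
\]
Under $\mathbb Q$ these are orthonormal statistics, and $\xi/\sqrt V-\nu\T\zeta\to0$ in $L^2$. Labeling moves each atom of $\sigma$ by at most $4\eps$ within $[0,1-\kappa/2]$. Hence, if $\rho_j\ge0$ and $0\le\rho_j^+-\rho_j\le4\eps$,
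\begin{equation}\label{eq:round}
\tfrac12\log V+\J\Big(\sum_j\nu_j^2\delta_{\{\rho_j\}}\Big)=\J(\sigma)+O(\eps)+o(1).
\end{equation}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

We use three standard facts.
\begin{itemize}
\item \emph{Variational formula.} For a probability measure $\mathsf P$ and a finite measure $\mathsf M$, $\KL(\mathsf P\|\mathsf M)=\sup_\psi\{\int\psi\,d\mathsf P-\log\int e^\psi d\mathsf M\}$. Bounded continuous $\psi$ suffice, so $\KL$ is weakly lower semicontinuous.
\item \emph{Talagrand's inequality} \cite{Talagrand}. Any $X$ can be coupled with a standard $X^\circ$ so that $\E\|X-X^\circ\|^2\le2\KL(\mathbf P_X\|N(0,I))$.
\item \emph{Contraction} (a case of the entropy power inequality \cite{Stam}). Passing from $X$ to $\sqrt\lambda X+N(0,(1-\lambda)I)$ multiplies the divergence from $N(0,I)$ by at most $\lambda$.
\end{itemize}

\paragraph*{Step 1: reduction to one time step}
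Put $T=p^{1/4}$ and $\tau=T/\tr H=O(p^{-3/4})$. On an enlarged probability space, split the noise in \eqref{eq:dyn} so that
\[
u_t=\check u_t+\sqrt\tau S^{1/2}g_t,\qquad\check u_t=Fe_{t-1}+N(0,I-FF\T-\tau S),
\]
with $g_t$ standard and independent of $\check u_t$ and the past. Put $\check e_t=e_t-\sqrt\tau g_t$, so that $\check u_t=S^{1/2}\check e_t+H^{1/2}v_t$.

Fix a code with distortion at most $D$ and finite rate $R$. Let $\F_t$ be generated by $z^t$ and all shared and private randomness. The sequence $\E\|e_n\|^2$ is bounded along infinitely many $n$. Take such an $n$, very large compared with $p$, and draw $t$ uniformly from $\{1,\ldots,n\}$. Drop the index $t$ and write $Z=z_t$, $\F=\sigma(t,\F_{t-1})$, $\F'=\sigma(t,\F_t)$. The codebook $\{(v_z,\ell_z)\}$ is $\F$-measurable, satisfies $\sum_ze^{-\ell_z}\le1$, and $v=v_Z$. By \eqref{eq:tele},
\[
R-\Rna(D)\ge\Gamma-o(1),\qquad\Gamma\triangleq\E[\ell_Z-\imath(u,v)].
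\]
We may assume $\Gamma\le\frac12\log p+O(1)$. Kraft's inequality gives $\E\ell_Z\ge\mathbb H(Z|u,\F)+h(u|\F)-h(u|\F')$. With \eqref{eq:info}, this and the same inequality for $\check u$ become
\begin{align}
\Gamma&\ge\KL(e|\F')-\KL(u|\F),\label{eq:b1}\\
\E[\ell_Z-\imath(\check u,v)]&\ge\mathbb H(Z|\check u,\F)+\KL(\check e|\F')-\KL(\check u|\F).\label{eq:b2}
\end{align}

For diagonal $\Theta\preceq I$ let $e^\Theta=\Theta^{1/2}e+N(0,I-\Theta)$. If $\Theta\succeq F\T F+\eps I$, then
\begin{equation}\label{eq:degrade}
\max\{\KL(u|\F),\KL(\check u|\F)\}\le\KL(e^\Theta|\F')+o(1).
\end{equation}
To see this, shift $t$ to $t+1$ on the left. By convexity the two boundary terms are bounded in terms of $p$, $\E\|e_0\|^2$ and $\E\|e_n\|^2$, so the shift costs $o(1)$. With $F_1=F\Theta^{-1/2}$, the vector $u_{t+1}$ is distributed, given $\F'$, as $F_1e^\Theta+N(0,I-F_1F_1\T)$. This channel preserves $N(0,I)$, so data processing applies. For $\check u_{t+1}$ the noise covariance, which is at least $\eps I$, is lowered by $\tau S$. By the chain rule this adds $O(\tau^2p)=o(1)$.

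\paragraph*{Step 2: rough bounds}
Let $\lambda=1-\kappa/4$. Contraction, \eqref{eq:b1}, and \eqref{eq:degrade} with $\Theta=\lambda^2I$ show that $\KL(e|\F')$, $\KL(u|\F)$ and $\KL(\check u|\F)$ are $O(\log p)$.

It follows that every bounded quadratic form in $(e,v)$ is within $O(\sqrt p\log p)$ of its $\mathbb Q$-mean in $L^1$. For forms in $e$ alone or $u$ alone, use the variational formula. For $e\T Kv$, use Talagrand's inequality given $\F'$ and $\E\|v\|^2=O(p)$. Forms in $v$ are combinations of these three kinds, by \eqref{eq:uev} and $H\succeq\kappa I$. In particular, $(\check e,v)$ and $(e^\Theta,v)$ are typical for a pair of independent standard vectors.

Let $f\varphi$ be the density of $u$ given $\F$. Kraft's inequality gives $\E[e^{\imath(u,v)-\ell_Z}/f(u)]\le1$, and $\E|\log f(u)|\le\KL(u|\F)+1$. Therefore
\begin{equation}\label{eq:L1}
\E|\ell_Z-\imath(u,v)|=O(\log p).
\end{equation}

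Let $\check e_z=S^{-1/2}(\check u-H^{1/2}v_z)$ and $d_z=S^{1/2}\check u-\check e_z$. By \eqref{eq:info},
\begin{equation}\label{eq:split}
\imath(u,v_z)=\imath(\check u,v_z)+U_z-\tfrac\tau2g\T Hg,\qquad U_z\triangleq\sqrt\tau\,d_z\T g.
\end{equation}
Given $(\check u,\F)$, the $U_z$ are centered and jointly Gaussian with variances $T_z=\tau\|d_z\|^2$. Since $d_Z=(SH)^{1/2}v-He+\sqrt\tau Hg$,
\begin{equation}\label{eq:TZ}
\E|T_Z-T|=O(\tau\sqrt p\log p+\tau^{3/2}p)=O(p^{-1/8}).
\end{equation}
Write $\mathbb H_0=\mathbb H(Z|\check u,\F)$. We have $\KL(g|\check u,\F')\le\mathbb H_0$, so Talagrand's inequality gives $\E U_Z\le(2\mathbb H_0\E T_Z)^{1/2}$. By \eqref{eq:b2} and \eqref{eq:split}, $\mathbb H_0\le\E U_Z+O(\log p)$. Hence $\mathbb H_0=O(T)$.

\paragraph*{Step 3: Euler's constant}
Let $\pi_z=\mathbf P(Z=z|\check u,\F)$ and $Y_z=\log\pi_z+U_z-T_z/2$, ignoring words with $\pi_z=0$. By \eqref{eq:b2}, \eqref{eq:split} and \eqref{eq:TZ},
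\begin{equation}\label{eq:b3}
\Gamma\ge\KL(\check e|\F')-\KL(\check u|\F)-\E Y_Z-o(1).
\end{equation}
Call $z$ \emph{good} if $T_z\ge T/2$. For good $z$ put
\[
X_z=Y_z+\tfrac12\log(2\pi T_z)+\tfrac12\min\{(U_z-T_z)^2/T_z,\ \log p\},
\]
which is an increasing function of $U_z$. Fix $s_0>0$. For $s\ge-s_0$ and large $p$, the event $X_z\le s$ has the form $U_z\le t_z\sqrt{T_z}$ with $t_z\ge\sqrt{T_z}/4$. Substituting the equation that defines $t_z$ gives
\[
\frac{\varphi(t_z)}{t_z}=\pi_ze^{-s}\,\frac{\sqrt{T_z}}{t_z}\exp\Big(-\tfrac12\big[(t_z-\sqrt{T_z})^2-\log p\big]_+\Big)\le(1+o(1))\,\pi_ze^{-s}.
\]
For the inequality, treat $|t_z-\sqrt{T_z}|\le\log p$ and its complement separately. Lemma~\ref{lem:max} now yields
\[
\mathbf P\Big(\sup_{z\text{ good}}X_z\le s\Big)\ge\exp\big(-(1+o(1))e^{-s}\big),\qquad s\ge-s_0.
\]
The Gumbel law $\exp(-e^{-s})$ has mean $\gamma$. By \eqref{eq:TZ}, $Z$ is bad with probability $O(p^{-3/8})$. Letting $p\to\infty$ and then $s_0\to\infty$, we obtain $\E[X_Z;Z\text{ good}]\le\gamma+o(1)$. Also $\E e^{Y_Z}\le\E\sum_ze^{Y_z}=1$, so $\E[Y_Z;Z\text{ bad}]\le o(1)$.

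Let $m=\ell_Z-c(v)-T/2$, which is $\F'$-measurable, and write $\check\xi=\xi(\check e,v)$. By \eqref{eq:L1}--\eqref{eq:TZ}, $\E|(U_Z-T_Z)+(\check\xi-m)|=O(\log p)$. Outside an event of probability $O(p^{-1/16}\log p)$, this sum is at most $p^{1/16}$ in modulus and $|T_Z-T|\le1$. So in the last two terms of $X_Z$ we may replace $U_Z-T_Z$ by $m-\check\xi$, and $T_Z$ by $T$, at expected cost $o(1)$. Define
\[
q(x)=(2\pi T)^{-1/2}\exp\big(-\tfrac12\min\{x^2/T,\log p\}\big)=\varphi_T(x)+O\big((Tp)^{-1/2}\big).
\]
Then \eqref{eq:b3} becomes
\begin{equation}\label{eq:b4}
\Gamma\ge\KL(\check e|\F')-\KL(\check u|\F)-\E\log q(\check\xi-m)-\gamma-o(1).
\end{equation}

\paragraph*{Step 4: the backward channel}
Let $\Theta\preceq\lambda I$. We claim that
\begin{equation}\label{eq:forward}
\E\,\KL\big(\mathbf P_{e^\Theta|\check e,\F'}\,\big\|\,N(\Theta^{1/2}\check e,I-\Theta)\big)=o(1).
\end{equation}
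Given $(\check e,\F')$, couple $g$ with a standard $g^\circ$ so that $\E\|g-g^\circ\|^2\le2\mathbb H_0$. The two laws are mixtures of $N(\Theta^{1/2}(\check e+\sqrt\tau g),I-\Theta)$ and $N(\Theta^{1/2}(\check e+\sqrt\tau g^\circ),I-\Theta-\tau\Theta)$. Joint convexity bounds the left side by $O(\tau\mathbb H_0+\tau^2p)=o(1)$.

Let $\mathsf N=N(\Theta^{1/2}e^\Theta,I-\Theta)$, and put
\[
\mathcal B_\Theta=\E\,\KL(\mathbf P_{\check e|e^\Theta,\F'}\|\mathsf N)-\E\log\big(\sqrt V\,q(\check\xi-m)\big).
\]
Consider the divergence of $(\check e,e^\Theta)$, given $\F'$, from a jointly Gaussian pair of standard vectors with cross-covariance $\Theta^{1/2}$. Expand it by the chain rule in both orders. By \eqref{eq:forward}, \eqref{eq:b4} turns into
\begin{equation}\label{eq:b5}
\Gamma\ge\tfrac12\log V-\gamma+\mathcal B_\Theta+\big[\KL(e^\Theta|\F')-\KL(\check u|\F)\big]-o(1).
\end{equation}
Under $\mathsf N$, the quadratic part of $\xi$ is $-\frac12(I-\Theta)^{1/2}H(I-\Theta)^{1/2}\preceq-\kappa^2I/8$. By Lemma~\ref{lem:quad}(a) and Fourier inversion, $\xi$ has a density bounded by $O(p^{-1/2})$. The variational formula then gives $\mathcal B_\Theta\ge-O(1)$.

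For $\Theta=\lambda I$, contraction and \eqref{eq:degrade} bound the bracket in \eqref{eq:b5} below by $(1-\lambda)\KL(e^{\lambda I}|\F')-o(1)$. Thus $\KL(e^{\lambda I}|\F')=O(1)$, and by data processing
\begin{equation}\label{eq:tight}
\KL(e^\Theta|\F')=O(1)\qquad\text{for all }\Theta\preceq\lambda I.
\end{equation}

\paragraph*{Step 5: passage to the limit}
Take $\Theta=\diag(r_i^+)$. By \eqref{eq:degrade}, the bracket in \eqref{eq:b5} is at least $-o(1)$. Put $\rho=\diag(\rho_j^+)$, $Q=I-\rho$, and
\[
\zeta=\zeta(\check e,v),\qquad\zeta'=\zeta(e^\Theta,v),\qquad\bar m=m/\sqrt V\in[-\infty,\infty].
\]
If $e^\Theta$ were standard and independent of $v$, then $\zeta'$ would converge to $N(0,I)$, and the discarded terms $\xi_j(e^\Theta,v)/\sqrt V$ would tend to $0$. By \eqref{eq:tight}, under the true law the discarded terms still vanish in probability and $\zeta'$ is tight. Its limit laws have finite divergence from $N(0,I)$, hence finite second moments.

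Averaging the class $\xi_j$ over the channel $N(\Theta^{1/2}\,\cdot\,,I-\Theta)$ multiplies it by exactly $(\rho_j^+)^{1/2}$. So \eqref{eq:forward}, Pinsker's inequality and the conditional CLT show that $\zeta'-\rho^{1/2}\zeta$ is asymptotically $N(0,Q)$ and independent of $(\zeta,\bar m)$. Since $\rho\succ0$, the law $\mathsf P_p$ of $(\zeta,\zeta',\bar m)$ has a subsequential limit $\mathsf P$, under which $(\zeta,\zeta')$ is as in Lemma~\ref{lem:limit}.

Define a finite measure $\mathsf M_p$ on the same triple by redrawing $\check e$ from $\mathsf N$ and weighting by $\sqrt Vq(\check\xi-m)$. Data processing gives $\mathcal B_\Theta\ge\KL(\mathsf P_p\|\mathsf M_p)$. For each fixed vector $\eta$,
\[
\E_{\mathsf N}\big[e^{i\eta\T\zeta}\sqrt Vq(\check\xi-m)\big]=\frac1{2\pi}\int e^{-ix\bar m-x^2T/(2V)}\,\E_{\mathsf N}\,e^{i\eta\T\zeta+ix\check\xi/\sqrt V}\,dx+o(1).
\]
By Lemma~\ref{lem:quad}(a), the integrand is $O((1+x^2)^{-1})$ uniformly. By the conditional CLT, the inner expectation approaches, in probability, the characteristic function of $N(\rho^{1/2}\zeta',Q)$ at $\eta+x\nu$. Dominated convergence applies uniformly in $\bar m$. Hence $\mathsf M_p$ converges weakly to
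\[
\mathsf M=\mathsf P(d\zeta',d\bar m)\;\varphi_Q(\zeta-\rho^{1/2}\zeta')\,d\zeta_\perp\quad\text{on }\{\nu\T\zeta=\bar m\},
\]
with no mass at $\bar m=\pm\infty$.

If $\KL(\mathsf P\|\mathsf M)$ is finite, then $\bar m=\nu\T\zeta$ almost surely and $\KL(\mathsf P\|\mathsf M)=\mathcal G(\zeta)$. Lower semicontinuity and Lemma~\ref{lem:limit} give $\liminf\mathcal B_\Theta\ge\J(\sum_j\nu_j^2\delta_{\{\rho_j^+\}})$. With \eqref{eq:b5} and \eqref{eq:round}, the theorem follows.\qed

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

We build a block of $n$ steps, with $n$ independent of $p$, that starts and ends with a standard error vector. Shared randomness is removed in the last step.

\paragraph*{Step 1: design in the Gaussian limit}
Under $\mathbb Q$, let $\zeta_t=\zeta(e_t,v_t)$, and set $\zeta_0=0$. For a given $t\ge1$ put
\[
\alpha=\E[\zeta_{t-1}|u_t,v^{t-1}],\qquad\beta=\E[\zeta_t|u_t,v^{t-1}].
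\]
For $t\ge2$, $\alpha$ is $\zeta_{t-1}$ with $F\T u_t$ substituted for $e_{t-1}$, recentered. This multiplies the variances of the terms of $\xi$ by $r_i$ and $r_ir_j$, and keeps different classes orthogonal. So $\Cov(\alpha)\to\rho=\diag(\rho_j)$ along a subsequence, with $0\le\rho_j^+-\rho_j\le4\eps$.

Form $\tilde\alpha,\tilde\beta$ from $\alpha,\beta$ by substituting $H^{-1/2}v_t$ for $u_t$ and recentering. These are statistics of $v^t$. Their conditional means are $\alpha,\beta$ given $(u_t,v^{t-1})$, and zero given $v^{t-1}$. By (C2), $\|F\T H^{-1/2}\|^2\le1-\kappa$, so
\begin{equation}\label{eq:room}
\Cov(\tilde\alpha)\preceq(1-\kappa)I.
\end{equation}

Take a countable family of statistics that contains these and the normalized, centered distortions, and is closed under conditional expectation given any list of the vectors. Along a subsequence it converges in law to a Gaussian family. In the rest of this step we work in that limit, where conditioning on vectors means conditioning on their statistics. The conditional CLT says that conditional expectations of bounded continuous functions pass to this limit.

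For a finite vector $\chi$ of limit statistics and a symmetric matrix $E$, let $[\chi,E]$ denote the density of the centered Gaussian law that adds $\Cov(\psi,\chi)E\Cov(\chi,\psi')$ to every covariance $\Cov(\psi,\psi')$. It exists when the new covariance is positive definite on the span of $\chi$, and it is a constant times the exponential of a quadratic form in $\chi$.

Let $C$ equal $C_*$ of Lemma~\ref{lem:limit} on $\nu^\perp$, and a small $\delta\in(0,1)$ along $\nu$. Define
\[
a_t=[\zeta_t,\,C-I],\qquad b_t=\big[(\tilde\alpha,\tilde\beta),\,\diag(C-I,I-C)\big],\qquad f_t=[\alpha,\,C-I].
\]
They exist by $0\prec C\preceq I$ and \eqref{eq:room}. They describe the posterior, the codebook and the prior. Since $\zeta_t$ is independent of $v^t$, the covariance changes of $a_t$ and $b_t$ add under the product $a_tb_t$. On statistics of $(u_t,v^{t-1})$, the changes due to $\zeta_t$ and $\tilde\beta$ cancel. Therefore
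\[
\E[a_tb_t|u_t,v^{t-1}]=f_t=\E[a_{t-1}|u_t,v^{t-1}],\qquad\E[b_t|v^{t-1}]=1.
\]
So $k_t=a_tb_t/f_t$ is the density of a causal kernel relative to the test channel. If these kernels are used, induction shows that $(u_t,v^t)$ has density $b_1\cdots b_t\,a_t$. In particular $\zeta_t\sim N(0,C)$. For $t\ge2$, in the notation of Lemma~\ref{lem:limit} with $\zeta\sim N(0,C)$,
\begin{align*}
\E\log(k_t/b_t)+h(\nu\T\zeta)&=\KL(\mathbf P_\zeta\|N(0,I))-\KL(\mathbf P_{\zeta'}\|N(0,I))+h(\nu\T\zeta)\\
&=\mathcal G(\zeta)+I(\nu\T\zeta;\zeta').
\end{align*}
This tends to $\min\mathcal G$ as $\delta\to0$. Fix $\delta$ small. Approximate $\varphi_\delta$ by a function $\bar q>0$ with Lipschitz logarithm and $\int\bar q<1$, closely enough that
\begin{equation}\label{eq:limcost}
\E\big[\log(k_t/b_t)-\log\bar q(\nu\T\zeta_t)\big]<\min\mathcal G+\eps\qquad(t\ge2).
\end{equation}
For $t=1$ the left side is a finite constant $C_1$. Fix $n\ge(1+|C_1|)/\eps$.

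Finally we truncate. For $L\ge2$, replace $k_t$ by $(1-1/L)\min(k_t,L)$ plus the function of $(u_t,v^{t-1})$, with values in $[1/L,1]$, that restores conditional mean one. Treat $b_t$ likewise given $v^{t-1}$. The new $k_t$ is at most $k_t+1$, its logarithm is at most $|\log k_t|+1$ in modulus, and the same holds for $b_t$. The product $\prod_t(k_t+1)$ is a finite sum of Gaussian densities. By dominated convergence, \eqref{eq:limcost} persists for large $L$, and the value at $t=1$ is below $C_1+1$.

Fix such an $L$ and keep the names $k_t,b_t$. They are now even, continuous functions of finitely many statistics, bounded above and away from zero. Off the support of the limit law we extend them by orthogonal projection.

\paragraph*{Step 2: the code at times $1,\ldots,n-1$}
Let $k,b$ be $k_t,b_t$ evaluated at the finite-$p$ statistics and divided by their conditional means, which tend to $1$ in probability. Put $\Delta=\log2$ and $q(x)=V^{-1/2}\bar q(x/\sqrt V)$. Given $v^{t-1}$, the codebook is a Poisson process of pairs $(v,\ell)\in\mathbb R^p\times\Delta\mathbb Z$ with intensity
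\begin{equation}\label{eq:intensity}
\Delta\,e^\ell\,q(\ell-c(v))\;b\;\varphi(v)\,dv.
\end{equation}
The encoder selects the pair with the largest score
\[
s=\imath(u_t,v)+\log(k/b)-\ell-\log q(\ell-c(v)),
\]
breaking ties at random, and sends a word of $\ell/\Delta$ bits.

We first check that such words exist. The sum $\mathcal K=\sum e^{-\ell}$ has conditional mean $\int\bar q+o(1)$. Since $c(v)\ge\Rna(D)-\frac12\tr H\ge\kappa^2p/4$, the pairs with $\ell<\kappa^2p/8$ contribute $o(1)$ to the mean, and the others contribute $o(1)$ variance. So $\mathcal K\to\int\bar q<1$ in $L^1$. When $\mathcal K>1$, lengthen every word by $\lceil\log_2\mathcal K\rceil$ bits, at expected cost $o(1)$. Kraft's inequality then holds.

By \eqref{eq:info}, the intensity \eqref{eq:intensity} equals $\Delta e^{-s}k\,\mathbb Q(dv|u_t)$. For each $v$, the scores form a doubly infinite sequence with spacings $\Delta(1+O(p^{-1/2}))$. So the mean number $\Lambda(x)$ of scores above $x$ lies in $[e^{-x}/2,\,2e^{-x}]$. The selected pair has conditional law
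\begin{equation}\label{eq:winner}
\Delta\,e^{-s-\Lambda(s)}\,k\;\mathbb Q(dv|u_t),
\end{equation}
where at a jump of $\Lambda$ an intermediate value is understood. Hence the selected score $s^*$ has uniformly exponential tails, and the law of the block has a density relative to $\mathbb Q$ that is bounded uniformly in $p$. Convergence in probability and uniform integrability therefore transfer from $\mathbb Q$ to the code.

Let $\phi=\imath+\log(k/b)-\log q(\xi)$. Because $\log q$ is $O(p^{-1/2})$-Lipschitz,
\[
|s-(\phi-\ell)|=O\big(p^{-1/2}(|s|+\log p+|\xi|/\sqrt p)\big).
\]
Under $\mathbb Q(dv|u_t)$ we have $e_t\sim N(S^{1/2}u_t,H)$, so the quadratic part of $\imath$ is $-H/2$. By Lemma~\ref{lem:quad}(a), for every statistic $\chi$ of $(u^t,v^t)$ and every integer $j\ne0$,
\[
\E_{\mathbb Q}\big[e^{i\chi+2\pi ij\,\imath/\Delta}\,\big|\,u^t,v^{t-1}\big]\to0.
\]
Thus $\imath$ modulo $\Delta$, and with it $\phi$ modulo $\Delta$, is conditionally asymptotically uniform and independent of the statistics. Averaging over this phase turns $\Delta\sum_\ell$ into $\int ds$. It follows that $\Lambda(x)\to e^{-x}$ in probability, and so $\E s^*\to\gamma$.

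The same averaging in \eqref{eq:winner} shows that the statistics have asymptotically the conditional law that they have under $k\,\mathbb Q(dv|u_t)$. By induction on $t$ and the conditional CLT, their joint law converges to the truncated design of Step 1. Since $\ell_t=\phi-s^*+o(1)$ in $L^1$, \eqref{eq:limcost}, Lemma~\ref{lem:limit} and \eqref{eq:round} give
\begin{equation}\label{eq:stepcost}
\E[\ell_t-\imath(u_t,v_t)]\le\J(\sigma)-\gamma+O(\eps)+o(1),\qquad2\le t<n.
\end{equation}
For $t=1$ the bound is $\frac12\log V+C_1+1$. The design is even, so each statistic has limiting mean zero. In particular $\E\|x_t-y_t\|^2=D+o(\theta\sqrt p)$.

\paragraph*{Step 3: restoring a standard error at time $n$}
We use the following fact from \cite{LEG}. Let $(v_j,T_j)$ be a Poisson process with intensity $\pi(dv)\,dT$, $T>0$, and let $e^{\psi}\pi$ be a probability law. The point minimizing $T_je^{-\psi(v_j)}$ has $v\sim e^\psi\pi$, and the minimum is a unit exponential variable independent of $v$.

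By (C2) we can define an auxiliary joint law by
\[
H^{1/2}v=Fe_{n-1}+N(0,H-FF\T),\qquad u=H^{1/2}v+S^{1/2}e,
\]
with $e$ standard and independent of $v$. Its $u$-marginal is the true law $f\varphi$ of $u_n$, where $f$ is bounded. Its information density is $\psi=\imath-\log f(u)$. Simulate its kernel from $u$ to $v$ as above, with $\pi$ the law of $v$. Then $e_n$ is exactly standard.

Give point $j$ the length $\log T_j-\log q_0(\log T_j-c(v_j))$, where $q_0(x)=e^{-|x|/\sqrt p}/(2\sqrt p)$. The Kraft sum has mean $1$. Adding its logarithm and rounding up costs at most $\log2$ on average. We have $\E\log f(u)\ge0$, $\E|\log f(u)|=O(1)$ and $\E\xi^2=V+o(p)$. Hence $\E[\ell_n-\imath(u_n,v_n)]\le\frac12\log p+2$ for large $p$.

By the choice of $n$, the two exceptional steps add $O(\eps)$ to the average of \eqref{eq:stepcost}. The boundary terms in \eqref{eq:tele} cancel. So the rate $\bar R$ and distortion $\bar D$ of the block satisfy
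\begin{equation}\label{eq:block}
\bar R+\frac{\bar D-D}{2\theta}\le\Rna(D)+\J(\sigma)-\gamma+O(\eps)+o(1),\qquad\bar D=D+o(\theta\sqrt p).
\end{equation}
The block can be repeated with fresh shared randomness.

\paragraph*{Step 4: exact distortion and removal of randomness}
Carry out the construction at $\theta_\pm=\theta(1\pm\eps/\sqrt p)$, with nominal distortions $D_\pm$. We have $d\log\delta_i/d\log\theta\in[\frac12,1]$ and $D/\theta\in[\kappa p,p]$. So $\pm(D_\pm-D)$ lies between two positive constants times $\eps\theta\sqrt p$, while $S$ and the $r_i$ change by $O(p^{-1/2})$. Thus (C2) persists with $\kappa/2$, $\J(\sigma)$ changes by $o(1)$, and $\bar D_-<D<\bar D_+$ for large $p$. By \eqref{eq:block} and \eqref{eq:tangent} at $D_\pm$,
\[
\bar R_\pm+\frac{\bar D_\pm-D}{2\theta_\pm}\le\Rna(D)+\J(\sigma)-\gamma+O(\eps)+o(1).
\]
Replacing $\theta_\pm$ by $\theta$ here costs $O(\eps^2)$.

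Alternate periodically between long runs of the two kinds of block. Open each run with one step that simulates the channel $y_t=x_t+N(0,P_\pm)$ as in Step 3, using a Gaussian reference law for $y_t-Ay_{t-1}$ (with $y_{-1}=0$). This makes the error standard and independent of the past, and its codeword length has finite second moment. Choose the runs so long that these steps cost at most $\eps$ per unit time. Choose their proportion so that the average distortion lies in $[D-\eps\theta,D]$. The rate is then at most $\Rna(D)+\J(\sigma)-\gamma+O(\eps)+o(1)$.

After the first period, the total lengths and distortions per period form a stationary $1$-dependent sequence with finite variances. Their averages over $j$ periods have variance $O(1/j)$, and so do the conditional means of these averages given the shared randomness. By the Borel--Cantelli lemma along squares, and because the costs are nonnegative, these conditional means converge almost surely to the overall means. Fixing one such realization gives a deterministic code with the same rate and distortion.\qed

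\end{document}
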